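# Bang-bang control in the Gate Control model of pain: counterexamples and an elementary proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Díaz and J.I. Díaz stated that an optimal control problem for the Britton–Skevington model of pain has a unique solution, which is bang-bang with one switch, and they gave a lower bound for the switching time. We show that this statement is false under its original hypotheses. We then add two conditions on the data: the T-cell potential is positive and large enough relative to the couplings, and the two input functions satisfy a chord inequality. Under these conditions optimal controls exist, each has exactly one switch, and the announced bound holds. The proof uses neither the Pontryagin Principle nor an existence theorem for optimal controls. Under the same conditions the optimal control is unique for all but countably many values of a weight in the cost, and for every admissible value under further smoothness and convexity assumptions.

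## 1. Introduction and some preliminaries

This note concerns the control problem posed by G. Díaz and J.I. Díaz [DD] for the model that Britton and Skevington [BS] built on the Gate Control Theory of Melzack and Wall [MW]. The excitatory, inhibitory and T-cell potentials satisfy

$$
\begin{cases}
\tau_E\dot V_E=-V_E+V_{E0}+h(x),\\
\tau_I\dot V_I=-V_I+C_I+G_T(V_T),\\
\tau_T\dot V_T=-V_T+V_{T0}+g_{lT}(x_l)+g(x)+G_E(V_E)-G_I(V_I),
\end{cases}
\qquad V_k(0)=V_{k0}. \tag{1}
$$

We write $x,g,h$ for the $x_s,g_{sT},g_{sE}$ of [DD]. A control is a measurable function $x:[0,t_f]\to[\underline x,\overline x]$, defined up to null sets. The cost to be minimized is

$$
J(x)=\int_0^{t_f}\Big(\tfrac12V_T^2-Q\,g(x)\Big)dt+S(V_T(t_f)),
$$

where $S\in C^1$ and, throughout the paper,

$$
0<S'_-\le S'\le S'_+<\tau_TQ. \tag{2}
$$

For $\theta\in[0,t_f]$ and $K>\tau_TQ$ we set

$$
x^\theta(t)=\begin{cases}\underline x,&t<\theta,\\ \overline x,&t>\theta,\end{cases}
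\qquad\qquad
\hat t(K)=t_f-\tau_T\ln\frac{K-S'_-}{K-\tau_TQ}.
$$

By (2), $\hat t(K)$ increases strictly to $t_f$ as $K\to\infty$.

The main result of [DD], Theorem 5, assumes (2), that $\hat t(K)>0$, and that $K$ exceeds a certain finite number. It asserts that the optimal control is unique and equals $x^{t_*}$ with $t_*>\hat t(K)$.

**This statement is false, so it cannot be proved at its printed strength.** Its conditions on $K$ hold for every large $K$, and letting $K\to\infty$ leaves no room for a switch. Choosing $K$ carefully does not help. Proposition 1 shows that under (2) the optimal control may be constant, may take an interior value on a whole interval, and may fail to be unique.

We prove a corrected version for the full nonlinear system, with $K$ also bounded from above. The usual route to a one-switch result, taken in [DD] and for another model in [PJK], combines an existence theorem of Filippov type with the Pontryagin Principle. Our proof of Theorem 1 needs neither. One integration by parts shows that an arbitrary control is improved by the control $x^\theta$ with the same value of $\int e^{t/\tau_T}g(x)\,dt$. It then remains to minimize a continuous function of $\theta$. The functions $G_k$ are never differentiated, so corners at the firing thresholds are allowed. We know of no earlier correction or other proof of the statement.

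The tools are classical. Formulas for the increment of the cost go back to Rozonoer [Ro], and later versions, including exact ones, appear in [SAA], [PS] and [CPSA]. Putting difference quotients in the adjoint system is a standard duality device. The weight $e^{t/\tau_T}$ and the computation in Lemma 2 come from [DD]. The comparison of controls is the argument of the bathtub principle [LL, Theorem 1.14]. The two uniqueness proofs follow ideas of Topkis [To] and Mangasarian [Ma], and the examples eliminate the control as in Spence and Starrett [SS]. We prove everything we use, apart from basic real analysis and the elementary theory of differential equations.

Section 2 states the assumptions. Section 3 contains three lemmas on the co-states. Section 4 gives the corrected theorem, a complement for smooth couplings, and the counterexamples.

## 2. On the mathematical model

In the model, $G_E=g_{ET}\circ f_E$, $G_I=g_{IT}\circ f_I$ and $G_T=g_{dI}\circ\varphi\circ f_T$. Here the $f_k$ are firing rates that vanish below a threshold, the $g_{jk}$ are bounded increasing synaptic responses, and $\varphi$ is the descending control. The large-fibre frequency $x_l$ is fixed. If $x_l=0$, then $C_I=V_{I0}$ and $g_{lT}(x_l)=0$.

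We use only the following properties:

- $\tau_k>0$, $g_{lT}(x_l)\ge0$ and $\underline x<\overline x$.
- $g$ and $h$ are continuous, nonnegative and strictly increasing.
- The $G_k$ are nonnegative, bounded, nondecreasing and Lipschitz. (Lipschitz continuity is also used in [DD] to solve (1).)

Each control then determines one trajectory. Fix compact intervals $\mathcal I_k$ containing $V_k(t)$ for all controls and all $t\in[0,t_f]$, and write $\mathcal I_T=[\underline V,\overline V]$. Let $L_k$ be a Lipschitz constant of $G_k$ on $\mathcal I_k$. Define

$$
\kappa=\frac{h(\overline x)-h(\underline x)}{g(\overline x)-g(\underline x)},\qquad
d(a)=h(a)-h(\underline x)-\kappa\big(g(a)-g(\underline x)\big),
$$

$$
\rho=L_IL_T+\kappa L_E\Big(\frac{\tau_T}{\tau_E}-1\Big)_+,\qquad K_0=\tau_T(\underline V-\rho\overline V),
$$

where $r_+=\max\{r,0\}$. Note that $d(\underline x)=d(\overline x)=0$. The two added conditions are:

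- **(C)** $d\ge0$ on $[\underline x,\overline x]$.
- **(K)** $\underline V>0$ and $\tau_TQ<K<K_0$.

**Remark 1.** Condition (C) says that the curve $(g,h)$ lies on or above its chord. For the choice $g_{jk}=c_{jk}\tanh$ of [DD] it holds with $d\equiv0$.

In (K) one may take global Lipschitz constants and

$$\underline V=V_{T0}-\sup G_I,\qquad \overline V=V_{T0}+g_{lT}(x_l)+g(\overline x)+\sup G_E .$$

So (K) and $\hat t(K)>0$ can both be met whenever $\rho<1$ and $V_{T0}$ is large. Still, (K) is a real restriction. It forces $V_T>Q$, and so excludes negative T-cell potentials such as those near the threshold $-55$ used in the simulations of [DD]. Neither condition can simply be dropped (Remarks 3 and 4). □

## 3. Dynamics of the co-states of the control problem

By *slopes* we mean measurable functions $\gamma_E,\gamma_I,\gamma_T,m$ on $[0,t_f]$ and a number $s$ such that

$$0\le\gamma_k\le L_k,\qquad \underline V\le m\le\overline V,\qquad S'_-\le s\le S'_+.$$

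Their *co-states* solve the linear system

$$
\begin{cases}
\tau_E\dot p_E=p_E-\gamma_Ep_T,&p_E(t_f)=0,\\
\tau_I\dot p_I=p_I+\gamma_Ip_T,&p_I(t_f)=0,\\
\tau_T\dot p_T=p_T-(m+\gamma_Tp_I),&p_T(t_f)=s/\tau_T.
\end{cases} \tag{3}
$$

The *switching function* $\sigma=p_T+\kappa p_E-Q$ then satisfies

$$
\tau_T\dot\sigma=\sigma+Q-F,\qquad
F=m+\gamma_Tp_I+\kappa\frac{\tau_T}{\tau_E}\gamma_Ep_T+\kappa\Big(1-\frac{\tau_T}{\tau_E}\Big)p_E. \tag{4}
$$

Given two controls $x$ and $\tilde x$, let $\Delta$ denote the value of a quantity for $x$ minus its value for $\tilde x$. The *secant slopes* of the pair are

$$
\gamma_k=\frac{\Delta G_k(V_k)}{\Delta V_k},\qquad m=\frac{V_T+\tilde V_T}{2},\qquad s=\frac{\Delta S(V_T(t_f))}{\Delta V_T(t_f)}.
$$

Where a denominator vanishes we take $\gamma_k=0$ or $s=S'_-$.

**Lemma 1 (Increment of the cost).** *With the secant slopes of $x$ and $\tilde x$,*

$$
J(x)-J(\tilde x)=\int_0^{t_f}\big(\sigma\,\Delta g+p_E\,\Delta d\big)\,dt. \tag{5}
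$$

PROOF. The differences $\delta_k=\Delta V_k$ vanish at $t=0$ and satisfy

$$
\tau_E\dot\delta_E=-\delta_E+\Delta h,\qquad
\tau_I\dot\delta_I=-\delta_I+\gamma_T\delta_T,\qquad
\tau_T\dot\delta_T=-\delta_T+\gamma_E\delta_E-\gamma_I\delta_I+\Delta g .
$$

Together with (3), this gives

$$\frac{d}{dt}\sum_k\tau_kp_k\delta_k=-m\delta_T+p_T\Delta g+p_E\Delta h.$$

Integrate, and use $\Delta J=s\,\delta_T(t_f)+\int_0^{t_f}(m\delta_T-Q\Delta g)\,dt$ and $\Delta h=\kappa\Delta g+\Delta d$. □

**Lemma 2 (The switching function).** *Suppose that $\tau_TF\ge K'$ a.e. for a constant $K'>\tau_TQ$. Then $e^{-t/\tau_T}\sigma(t)$ is strictly decreasing, and $\sigma(t)>0$ for $0\le t<\hat t(K')$.*

PROOF. Let $c=K'/\tau_T-Q>0$. By (4), $e^{-t/\tau_T}(\sigma-c)$ is nonincreasing. Adding $ce^{-t/\tau_T}$ gives the first claim. Comparing the times $t$ and $t_f$ gives

$$\tau_T\sigma(t)\ge K'-\tau_TQ-(K'-S'_-)e^{-(t_f-t)/\tau_T},$$

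and the right side is positive for $t<\hat t(K')$. □

**Lemma 3 (A priori bounds).** *Assume (K). For any slopes,*

$$0<p_T\le\overline V,\qquad -L_I\overline V\le p_I\le0,\qquad 0\le p_E\le L_E\overline V,\qquad \tau_TF\ge K_0 .$$

*In particular, $\sigma$ and $\dot\sigma$ are bounded independently of the slopes.*

PROOF. If $\tau\dot p=p-\phi$, then by variation of constants $p(t)$ is a weighted average of $p(t_f)$ and of the values of $\phi$ on $[t,t_f]$. By (2) and (K), $0<p_T(t_f)<Q<\overline V$.

Let $[t_0,t_f]$ be the largest final subinterval of $[0,t_f]$ on which $p_T\ge0$. On it, the averaging property gives in turn

$$p_I\le0,\qquad p_T\le\overline V,\qquad p_I\ge-L_I\overline V,\qquad 0\le p_E\le L_E\overline V.$$

Hence $m+\gamma_Tp_I\ge\underline V-L_IL_T\overline V>0$, and so $p_T>0$ on $[t_0,t_f]$. By continuity $t_0=0$. Inserting these bounds in (4) gives $F\ge\underline V-\rho\overline V$. □

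## 4. Optimal Control Problem

**Theorem 1 (Existence, single switch and generic uniqueness).** *Assume (2), (C), (K) and $\hat t(K)>0$.*

*a) An optimal control exists, and every optimal control has the form $x^{t_*}$ with*

$$
0<t_f-\tau_T\ln\frac{K-S'_-}{K-\tau_TQ}<t_*<t_f. \tag{6}
$$

*b) Fix all data except $Q$. Among the values of $Q$ that satisfy the hypotheses, at most countably many admit more than one optimal control.*

PROOF. a) By Lemma 3, Lemma 2 applies to all slopes with $K'=K_0$.

Let $x$ be any control. By the intermediate value theorem there is $\theta\in[0,t_f]$ with

$$\int_0^{t_f}e^{t/\tau_T}\big(g(x)-g(x^\theta)\big)\,dt=0,$$

since this integral is $\le0$ for $\theta=0$ and $\ge0$ for $\theta=t_f$. Take the secant slopes of $x$ and $x^\theta$, and put $\omega=e^{-t/\tau_T}\sigma$. As $p_E\Delta d=p_E\,d(x)\ge0$, formula (5) and the choice of $\theta$ give

$$
J(x)-J(x^\theta)\ge\int_0^{t_f}\big(\omega(t)-\omega(\theta)\big)\big(g(x)-g(x^\theta)\big)e^{t/\tau_T}dt .
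$$

For $t<\theta$ the first factor is positive and the second is nonnegative. For $t>\theta$ both signs are reversed. Thus $J(x)>J(x^\theta)$ unless $x=x^\theta$.

It remains to minimize $\Phi(\theta)=J(x^\theta)$. For $\theta<\theta'$, formula (5) for the pair $x^\theta,x^{\theta'}$ reads

$$\Phi(\theta)-\Phi(\theta')=\big(g(\overline x)-g(\underline x)\big)\int_\theta^{\theta'}\sigma\,dt .$$

So $\Phi$ is Lipschitz and attains its minimum. By Lemma 2 it is strictly decreasing on $[0,\hat t(K_0)]$. It is strictly increasing near $t_f$, because $\sigma(t_f)\le S'_+/\tau_T-Q<0$ and $\dot\sigma$ is uniformly bounded. Since $\hat t(K)<\hat t(K_0)$, every minimizer satisfies (6).

b) Write $\Phi(\theta)=A(\theta)-QN(\theta)$, where $A$ does not depend on $Q$ and $N(\theta)=\int_0^{t_f}g(x^\theta)\,dt$ is strictly decreasing. Let $\theta$ be optimal for $Q$ and $\theta'$ for $Q'>Q$. Adding the two optimality inequalities gives

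$$(Q'-Q)\big(N(\theta)-N(\theta')\big)\le0,$$

so $\theta\ge\theta'$. Hence the open intervals between the smallest and largest optimal switching times are disjoint for different values of $Q$. Only countably many of them can be nonempty. □

This completes the proof of the corrected theorem. For smooth couplings we can also impose the condition on $K$ along a single optimal trajectory, as is done in [DD]. The *tangent slopes* of a control $x^*$ with trajectory $V^*$ are

$$\gamma_k=G_k'(V_k^*),\qquad m=V_T^*,\qquad s=S'(V_T^*(t_f)).$$

**Theorem 2 (Smooth couplings).** *Assume (2) and that each $G_k$ is $C^1$ on $\mathcal I_k$.*

*a) Let $x^*$ be optimal and take its tangent slopes. Suppose that $p_E(t)d(a)\ge0$ for all $t$ and $a$, that $\tau_TQ<K<\tau_T\min F$, and that $\hat t(K)>0$. Then $x^*=x^{t_*}$, where $t_*$ is the only zero of $\sigma$, and (6) holds.*

*b) Assume the hypotheses of Theorem 1. Suppose that $S$ and $G_E$ are convex and that $G_I$ and $G_T$ are concave on the corresponding intervals $\mathcal I_k$. Then the optimal control is unique.*

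PROOF. Compare any control $x$ with an optimal control $x^*$. Put $r_k=\Delta G_k-\gamma_k\delta_k$ and $r_S=\Delta S-s\,\delta_T(t_f)$. With tangent slopes, the computation of Lemma 1 gives (5) with the following term added on the right:

$$
R=r_S+\int_0^{t_f}\Big(\tfrac12\delta_T^2+p_T(r_E-r_I)+p_Ir_T\Big)dt .
$$

Let $t\in(0,t_f)$ be a Lebesgue point of $g(x^*)$ and $d(x^*)$. Take $x=a$ on $(t,t+\varepsilon)$ and $x=x^*$ elsewhere. By Gronwall's inequality $\delta_k=O(\varepsilon)$ uniformly, so $R=o(\varepsilon)$. Dividing $\Delta J\ge0$ by $\varepsilon$ and letting $\varepsilon\to0$, we obtain Pontryagin's condition:

$$
x^*(t)\ \text{ minimizes }\ a\mapsto\sigma(t)g(a)+p_E(t)d(a)\quad\text{for a.e. }t. \tag{7}
$$

a) The term $p_Ed$ is nonnegative and vanishes at $\underline x$ and $\overline x$. So (7) gives $x^*=\underline x$ where $\sigma>0$ and $x^*=\overline x$ where $\sigma<0$. Since $\sigma(t_f)<0$, Lemma 2 with $K'=\tau_T\min F$ gives the result.

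b) By Lemma 3, part a) applies, and $p_T>0\ge p_I$. The convexity assumptions give $r_S,r_E\ge0$ and $r_I,r_T\le0$, so $R\ge0$. Therefore $J(x)-J(x^*)\ge\int_0^{t_f}\sigma\,\Delta g\,dt>0$ for every $x\ne x^*$. □

**Remark 2 (Comparison with the original argument).** In the sign convention of [DD] the co-states are $P_k=-\tau_kp_k$. The argument there has three gaps.

1. It uses $P_E\equiv0$, which comes from an incorrect adjoint matrix. By (3), this fails whenever $G_E'(V_E^*(t_f))>0$.
2. It uses $\tau_T\dot P_T>P_T+K$ for large $K$, although this inequality bounds $K$ from above.
3. It shows that the switching function of one optimal control has a single zero. This does not exclude a second optimal control.

If $P_E\equiv0$ and the inequality in item 2 are taken as hypotheses, then $p_Ed=0$ and $K<\tau_T\min F$. So Theorem 2 a) contains the bang-bang statement and the estimate that the original argument then yields. □

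**Remark 3 (The chord condition is needed).** Assume (2) and (K), let each $G_k$ be $C^1$ on $\mathcal I_k$, and let $G_E'>0$ on $\mathcal I_E$. Suppose that $x^\theta$ is optimal for some $\theta\in(0,t_f)$. Comparing $\underline x$ and $\overline x$ in (7) on both sides of $\theta$ gives $\sigma(\theta)=0$. Letting $t\to\theta$ in (7) then gives $p_E(\theta)d(a)\ge0$ for all $a$. By Lemma 3, $\gamma_Ep_T>0$, so $p_E(\theta)>0$. Hence (C) must hold. □

We finish with the counterexamples. They belong to the class of models in [DD], and all three cells stay strictly above threshold. Take

$$t_f=1,\quad [\underline x,\overline x]=[1,3],\quad x_l=0,\quad \tau_E=\tau_I=2,\quad \tau_T=\tfrac12,\quad (V_{E0},V_{I0},V_{T0})=(1,2,4).$$

Let $f_k(V)=\max\{V,0\}$ and $\varphi(r)=r$. Choose the $g_{jk}$ bounded, strictly increasing and $C^1$, with

$$g_{sE}(r)=g_{ET}(r)=g_{IT}(r)=r,\qquad g_{sT}(r)=g_{dI}(r)=r/2\qquad\text{for }0\le r\le10 .$$

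**Proposition 1 (Failure of the original statement).** *With these data, (2) holds in each of the following cases.*

*a) If $Q=10$ and $S(v)=v$, the only optimal control is $x\equiv3$.*

*b) If $Q=8$ and $S(v)=15v/4$, the only optimal control equals $2$ on $(0,1-\ln2)$ and $3$ afterwards. It is not bang-bang.*

*c) If $Q=1/5$, there is an $S$ for which the hypotheses of Theorem 1 hold and there are infinitely many optimal controls.*

PROOF. While the potentials stay in $[0,10]$, system (1) is

$$2\dot V_E=-V_E+1+x,\qquad 2\dot V_I=-V_I+2+\tfrac12V_T,\qquad \tfrac12\dot V_T=-V_T+4+\tfrac12x+V_E-V_I .$$

The function $Z=V_E-V_I-\frac12V_T+3$ satisfies $\dot Z=-\frac32Z$ and $Z(0)=0$. Hence $Z\equiv0$, and $v=V_T$ solves

$$\dot v=-v+x+2,\qquad v(0)=4 .$$

It follows that $v\in[3,5]$, $V_E\in[1,4]$ and $V_I\in[2,\frac92]$, so the reduction holds for all times. Put $q=Q/2=\tau_TQ$. Substituting $x=\dot v+v-2$ in the cost gives

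$$
J(x)=\frac12\int_0^1(v-q)^2dt+S(v(1))-q\,v(1)+\text{const}. \tag{8}
$$

a) Here $q=5\ge v$ and $S'<q$, so (8) decreases strictly when $v$ increases. The pointwise largest state is that of $x\equiv3$.

b) Put $y=v-4$. Up to a constant, the cost is $\frac12\int_0^1y^2dt-\frac14y(1)$. A control with $y(1)<0$ is worse than $x\equiv2$, for which $y\equiv0$.

Otherwise $y(1)=1-e^{-\ell}$ for some $\ell\in[0,1]$. Integrating $\dot y\le1-y$ backwards from $t=1$ gives $y(t)\ge1-e^{1-\ell-t}$. Therefore

$$|y(t)|\ge y_\ell(t):=(1-e^{1-\ell-t})_+ .$$

Now $y_\ell$ is the state of the control equal to $2$ before $1-\ell$ and to $3$ afterwards. This control is therefore the unique best one with that final value. The derivative of its cost with respect to $\ell$ is $\frac12(1-e^{-\ell})^2-\frac14e^{-\ell}$, which is strictly increasing and vanishes at $\ell=\ln2$.

c) Now $q=1/10$. Let $v^\theta$ be the state of $x^\theta$, and set

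$$b(\theta)=v^\theta(1),\qquad \lambda(\theta)=\int_\theta^1\big(v^\theta(t)-q\big)e^{1-t}dt .$$

We have $\partial_\theta v^\theta(t)=-2e^{\theta-t}$ for $t>\theta$, and $\partial_\theta v^\theta(t)=0$ for $t<\theta$. Also $v^\theta>q$. So $b$ and $\lambda$ are continuous and strictly decreasing, $\lambda(1)=0$, and (8) gives

$$\Phi'(\theta)=-2e^{\theta-1}\big(\lambda(\theta)+S'(b(\theta))-q\big).$$

Choose $0<\theta_1<\theta_2<1$ with $\lambda(\theta_1)<q$. Define $S'(b(\theta))=q-\lambda(\theta)$ for $\theta\in[\theta_1,\theta_2]$, and extend $S'$ continuously by constants. Then (2) holds. Moreover $\Phi'$ is negative before $\theta_1$, zero on $[\theta_1,\theta_2]$ and positive after $\theta_2$.

Finally, $d\equiv0$, $\rho=\frac12$ and $K_0=\frac14$. For $K=\frac15$ we have $\hat t(K)>1-\frac12\ln2>0$. Thus Theorem 1 applies, and $x^\theta$ is optimal for every $\theta\in[\theta_1,\theta_2]$. □

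**Remark 4.** In all three cases the hypotheses of [DD, Theorem 5] hold for every large $K$. Cases a) and b) also satisfy (C), so (K) cannot be omitted from Theorem 1. Case c) shows that the exceptional values in Theorem 1 b) do occur. We do not claim that $K_0$ is the best possible constant. □
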